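# The barycentric JKO scheme on regular data: optimal error rate and sharp time-step threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The barycentric Jordan-Kinderlehrer-Otto (JKO) scheme pushes $n$ points of $\mathbb R^d$ towards the standard Gaussian. It solves a semi-discrete JKO step of size $\tau\le1$ and moves each point to the barycentre of its Laguerre cell. We analyse it, for exactly solved steps, without assuming that the points stay separated.

For semi-log-convex data, we prove a stability inequality that depends neither on the dimension nor on the number of steps. For samples of a compactly supported law smoothed by Gaussian noise, and $d\ge3$, the $W_1$ distance to the Fokker-Planck flow is then of order at most $\min(1,\tau+n^{-2/d}/\tau)$, uniformly in time. A lower bound valid for every initial cloud matches the second term, and also the first when the data are not centred. The step $\tau=n^{-1/d}$ achieves the optimal error $n^{-1/d}$.

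In every dimension, for samples of any law with finite variance and finite Fisher information, the scheme converges uniformly in time as $\tau\to0$ if and only if $n\tau^{d/2}\to\infty$. If the barycentres are replaced by means of a fixed number of samples, this condition gives convergence in expectation for every law with finite variance.

## Introduction

A normalising flow sends a data distribution $\lambda$ to the Gaussian $\gamma=\mathcal N(0,I_d)$ by composing simple maps. One continuous normalising flow is obtained from the Fokker-Planck equation and its characteristics,

$$\partial_t\varrho_t+\nabla\cdot(\varrho_tu_t)=0,\qquad u_t=-\nabla\ln\frac{\varrho_t}{\gamma},\qquad\varrho_0=\lambda,\qquad\partial_t\Phi_t=u_t\circ\Phi_t.\tag{0.1}$$

Giton [6] proposed to compute it directly on the observations. One solves a JKO step [7] from the current cloud, which is a convex problem in the Kantorovich potential, and then replaces each Laguerre cell by its barycentre. The report observes numerically that the cloud becomes Gaussian. It leaves open whether the iteration approximates (0.1), how accurately, and how $\tau$ should depend on $n$.

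The discretisation goes back to Leclerc, Mérigot, Santambrogio and Stra [8]. They prove that its continuous-time version converges in dimension one, and in higher dimension under an assumption on the cells. Gallouët, Mérigot and Natale [5] treat smooth solutions of porous medium equations on compact domains by a modulated energy. Their bound contains the ratio of the time step to the regularisation parameter, which equals one here.

The closest work is that of Gallouët, Giton and Kobeissi [4]. For the present scheme, they obtain a uniform-in-time $W_2$ error of order $n^{-1/(d(d+7))}$ up to logarithms, or $n^{-1/(6d)}$ if the clouds stay in a ball of radius $O(\sqrt{\ln n})$. They include the errors of the stochastic solver, which we do not. However, they assume that the points are separated by $cn^{-1/d}$ at every iteration, as in the one-step estimate of [12], and this is only proven for $d=1$.

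We make assumptions on the initial data alone, and prove the following.

* **Stability.** For semi-log-convex $\lambda$, the scheme follows the exact JKO densities and maps (theorem 3.1).
* **Lower bound.** Whatever the initial cloud, it eventually stays at distance at least $c_d\min(1,n^{-2/d}/\tau)$ from $\gamma$ (theorem 4.1).
* **Optimal rate.** For samples of Gaussian-smoothed compactly supported data and $d\ge3$, the step $\tau=n^{-1/d}$ gives the optimal error $n^{-1/d}$ in $W_1$, and at most $Cn^{-1/(2d)}$ in $W_2$ (corollary 4.3).
* **Threshold.** For samples of a law with finite variance and Fisher information, and $\tau\to0$, uniform-in-time convergence is equivalent to $n\tau^{d/2}\to\infty$ (theorem 5.1). Above this threshold, the particles converge to $\Phi_t$ for semi-log-convex data (theorem 5.4), and the scheme with sampled barycentres converges for all data with finite variance (theorem 5.5).

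The quantity $n^{-2/d}/\tau$ has a simple meaning. Each iteration discards the variance inside the cells, which is about $n^{-2/d}$ if they are round, and there are $1/\tau$ iterations per unit of time. The difficulty is to show that this variance becomes neither much larger nor much smaller.

## 1 Pushing a cloud towards a Gaussian

Let $\tau\in(0,1]$. We write $H(\cdot|\cdot)$ for the relative entropy, $m_2$ for the second moment and $\mu(f)=\int f\,\mathrm d\mu$. Define

$$\Delta(\mu|\lambda):=\inf_{\sigma\in\mathcal P_2(\mathbb R^d)}H(\sigma|\lambda)+\frac{W_2^2(\mu,\sigma)}{2\tau}\ \le\ \frac{W_2^2(\mu,\lambda)}{2\tau}.\tag{1.1}$$

The *JKO step* $J(\mu)$ is the minimiser for $\lambda=\gamma$. Let us recall its optimality condition ([1, chapter 10], [4, theorem 2.1]). For $\mu\in\mathcal P_2(\mathbb R^d)$, there is a convex function $v:\mathbb R^d\to\mathbb R$ such that

$$J(\mu)(y)=(2\pi)^{-d/2}\exp\Big(\frac{v(y)}\tau-\frac{1+\tau}{2\tau}|y|^2\Big),\qquad(\nabla v)_\#J(\mu)=\mu.\tag{1.2}$$

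A *cloud* is a uniform measure on $n$ distinct points. If $\mu_k=\frac1n\sum_i\delta_{x_i^k}$ is a cloud, $v$ is affine with slope $x_i^k$ on a convex polyhedron $L_i$ of mass $1/n$, called the *Laguerre cell*. The *barycentric scheme* is

$$\rho_{k+1}=J(\mu_k),\qquad x_i^{k+1}=n\int_{L_i}y\,\mathrm d\rho_{k+1}(y).\tag{1.3}$$

The new points lie in the interiors of their cells, so they form a cloud.

It is convenient to use random variables. Let $I$ be uniform on $\{1,\dots,n\}$ and $X_k=x_I^k$. Given $I$, let $Y_{k+1}$ have law $n\rho_{k+1}|_{L_I}$. Then $(X_k,Y_{k+1})$ is an optimal coupling and $X_{k+1}=\mathbb E[Y_{k+1}|I]$. Writing $\|\cdot\|$ for the $L^2$ norm, we have

$$D_k^2:=\|Y_{k+1}-X_k\|^2=\|Y_{k+1}-X_{k+1}\|^2+\|X_{k+1}-X_k\|^2.\tag{1.4}$$

When the clouds themselves are random, the expectation over them is denoted by $\mathbf E$.

Let $\mathcal Ag=\operatorname{div}\nabla g-y\cdot\nabla g$. By (1.2), $\nabla\ln(\rho_{k+1}/\gamma)(Y_{k+1})=(X_k-Y_{k+1})/\tau$. Thus, for $g\in C^2$ with bounded Hessian, an integration by parts gives

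$$\mathbb E[\nabla g(Y_{k+1})\cdot(Y_{k+1}-X_k)]=\tau\rho_{k+1}(\mathcal Ag).\tag{1.5}$$

Taking $g$ linear, and then $g=|y|^2/2$, yields

$$\mathbb EX_{k+1}=\frac{\mathbb EX_k}{1+\tau},\qquad m_2(\mu_{k+1})\le m_2(\rho_{k+1})\le\frac{m_2(\mu_k)+2\tau d}{1+2\tau}.\tag{1.6}$$

Let $P_sf(x)=\int f(e^{-s}x+\sqrt{1-e^{-2s}}\,z)\,\mathrm d\gamma(z)$ be the semigroup generated by $\mathcal A$, so that $\varrho_t=\lambda P_t$. The resolvent $R=(\mathrm{id}-\tau\mathcal A)^{-1}$ satisfies $R^j=\mathbb EP_{\Gamma_j}$, where $\Gamma_j$ is the $j$-th point of a Poisson process of intensity $1/\tau$. Both operators preserve convexity and contract $W_1$ and $W_2$.

If $f$ is 1-Lipschitz, a Gaussian integration by parts bounds the operator norm of $D^2P_sf$ by $\theta(s)=e^{-2s}(1-e^{-2s})^{-1/2}$. Hence $R^jf\in C^2$ for $j\ge1$, and

$$\sum_{j\ge1}\|D^2R^jf\|_\infty\le\sum_{j\ge1}\mathbb E\,\theta(\Gamma_j)=\frac1\tau\int_0^\infty\theta=\frac1\tau.\tag{1.7}$$

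Our upper and lower bounds start from the same identity. Set $B_g(x,y)=g(x)-g(y)-\nabla g(y)\cdot(x-y)$.

**Lemma 1.1.** *Let $f$ be Lipschitz or equal to $|y|^2$, and let $f_k=R^{N-k}f$. Then*

$$\mu_0(R^Nf)-\mu_N(f)=\sum_{k=0}^{N-1}\mathbb EB_{f_k}(X_k,Y_{k+1})+\sum_{k=1}^N(\rho_k-\mu_k)(f_k).\tag{1.8}$$

*Moreover, $(\rho_k-\mu_k)(f_k)=\mathbb EB_{f_k}(Y_k,X_k)$ for $1\le k<N$. If $f$ is convex, every term on the right of (1.8) is non-negative.*

*Proof.* Since $f_{k+1}=f_k-\tau\mathcal Af_k$, equation (1.5) gives

$$\mu_k(f_k)-\rho_{k+1}(f_{k+1})=\mathbb EB_{f_k}(X_k,Y_{k+1}).$$

Summing over $k$ proves (1.8). The other statements follow from $\mathbb E[Y_k|I]=X_k$ and Jensen's inequality. □

## 2 Stability of a JKO step through Kantorovich's duality

For $a\ge1$, we say that $\lambda\in\mathcal P_2(\mathbb R^d)$ is *$a$-semi-log-convex* if its density is $(2\pi)^{-d/2}e^{-V}$, with $\frac a2|x|^2-V$ finite and convex. For any $\nu\in\mathcal P_2(\mathbb R^d)$, the measure $\nu*\mathcal N(0,s^2I_d)$ has this property with $a=\max(1,s^{-2})$, because mixtures of exponentials are log-convex. In particular, $\lambda$ may have any number of modes.

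The first proposition is a Caffarelli-type estimate [3]. Hessian bounds for JKO steps on the torus appear in [10], and the continuous-time analogue is in [13]. We need the sharp recursion on $\mathbb R^d$.

**Proposition 2.1.** *Let $\lambda$ be $a$-semi-log-convex, and let $K\ge1$ solve $(1+\tau)K^2-K=\tau a$. The optimal map $S$ from $\lambda$ to $\lambda'=J(\lambda)$ is $K$-Lipschitz, and $\lambda'$ is $a'$-semi-log-convex with $a'=a/K^2\ge1$.*

*Proof.* Take $v$ as in (1.2) and let $U=v^*$ be its Legendre transform, so that $S=\nabla U$. Since $\lambda$ has full support, $U$ is finite. For a convex function $w$, define

$$F[w]:=w-x\cdot\nabla w+\frac{1+\tau}2|\nabla w|^2-\tau\ln\det D^2w,$$

where $D^2w$ is the Alexandrov Hessian. The Monge-Ampère equation, which holds almost everywhere [11], reads $F[U]=\tau V$.

*Step 1: a comparison principle.* Let $w$ be finite and convex, with $F[w]\le\tau V$ almost everywhere on the open set $A=\{w>U\}$. We claim that $A$ is empty.

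Let $A'=\{w^*<v\}$. If $x\in A$ and $y\in\partial w(x)$, then

$$w^*(y)=x\cdot y-w(x)<x\cdot y-U(x)\le v(y).$$

Thus $\partial w(A)\subset A'$, and in the same way $\partial v(A')\subset A$. Let $g$ be the expression (1.2) with $w^*$ in place of $v$. The map $\nabla w$ is injective where $\det D^2w>0$. If $A$ were not empty, the assumption on $F[w]$ and the area formula would give

$$0<\lambda(A)\le\int_Ag(\nabla w)\det D^2w\le\int_{A'}g<\lambda'(A')\le\lambda(A),$$

which is absurd.

*Step 2: a first Lipschitz bound.* For $e\ne0$ and $\ell>0$, take

$$w(x)=\frac{U(x+e)+U(x-e)}2-\frac\ell2|e|^2,\qquad\kappa(x)=\frac{e\cdot(\nabla U(x+e)-\nabla U(x-e))}{2|e|^2}.$$

Average the equation $F[U]=\tau V$ at $x+e$ and $x-e$. The concavity of $\ln\det$, the assumption on $V$ and the Cauchy-Schwarz inequality yield

$$F[w]\le\tau V+\frac{|e|^2}2\big(\tau a-\ell+2\kappa-(1+\tau)\kappa^2\big).\tag{2.1}$$

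For $\ell=1+\tau a$, the bracket is non-positive, so $w\le U$ for every $e$. Hence $\nabla U$ is Lipschitz, and its Lipschitz constant $\ell_*$ is the smallest $\ell$ such that $w\le U$ for every $e$.

*Step 3: the sharp constant.* The function

$$q(s)=\frac{U(x+se)+U(x-se)-2U(x)}{2|e|^2}$$

satisfies $0\le q'(s)\le\min(\ell_*s,\kappa)$ on $[0,1]$, and $\kappa\le\ell_*$. Therefore $q(1)\le\frac{\ell_*}2-\frac{(\ell_*-\kappa)^2}{2\ell_*}$. On $A$ we have $q(1)>\ell/2$, so $(\ell_*-\kappa)^2<\ell_*(\ell_*-\ell)$.

Suppose that $\ell_*>K$. As $\ell\uparrow\ell_*$, the bracket in (2.1) tends to $\tau a+\ell_*-(1+\tau)\ell_*^2<0$, uniformly in $e$ and in $x\in A$. Step 1 then gives $w\le U$ for some $\ell<\ell_*$ and all $e$, a contradiction.

Thus $\ell_*\le K$, and $v$ is $1/K$-strongly convex. By (1.2), $\lambda'$ is semi-log-convex with constant $(1+\tau-1/K)/\tau=a/K^2\ge1$. □

The next inequality replaces the separation assumption. Adding a relative entropy to a transport term is the modulated energy idea of [5]. Here we compare with the exact JKO step rather than with the solution of the equation, and no remainder appears.

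**Proposition 2.2.** *With the notation of proposition 2.1, let $\mu$ be a cloud and let $(X,Y)$ be the optimal coupling of $\mu$ and $\rho=J(\mu)$. For every coupling $(X,Z)$ of $\mu$ and $\sigma\in\mathcal P_2(\mathbb R^d)$,*

$$a'\Big(H(\rho|\lambda')+\frac{\|Y-S(X)\|^2}{2\tau}\Big)\le a\Big(H(\sigma|\lambda)+\frac{\|Z-X\|^2}{2\tau}\Big).\tag{2.2}$$

*Proof.* Consider the duality gap $c(x,y)=(U(x)+v(y)-x\cdot y)/\tau\ge0$. For every coupling $(X,\tilde Y)$ of $\mu$ and $\tilde\rho\in\mathcal P_2(\mathbb R^d)$, formula (1.2) for $\lambda'$ gives

$$H(\tilde\rho|\gamma)+\frac{\|X-\tilde Y\|^2}{2\tau}=H(\tilde\rho|\lambda')+\mathbb Ec(X,\tilde Y)+\frac1\tau\mathbb E\Big[\frac{|X|^2}2-U(X)\Big].$$

The last term depends on $\mu$ only, and $\tilde Y=Y$ minimises the left-hand side. Let us compare it with $\tilde Y=S(Z)$. Since $S_\#\lambda=\lambda'$, we have $H(S_\#\sigma|\lambda')\le H(\sigma|\lambda)$. Moreover,

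$$c(X,S(Z))=\frac{B_U(X,Z)}\tau\le\frac{K|X-Z|^2}{2\tau},\qquad c(X,Y)\ge\frac{|Y-S(X)|^2}{2\tau K},$$

the second inequality coming from the strong convexity of $v$. Hence

$$H(\rho|\lambda')+\frac{\|Y-S(X)\|^2}{2\tau K}\le H(\sigma|\lambda)+\frac{K\|X-Z\|^2}{2\tau}.$$

It remains to multiply by $a'K=a/K$, which lies in $[a',a]$. □

## 3 Error bounds for semi-discrete measures

Let $\lambda$ be $a$-semi-log-convex. Set $\lambda_k=J^k(\lambda)$, let $S_k$ be the optimal map from $\lambda_k$ to $\lambda_{k+1}$, and let

$$T_N=S_{N-1}\circ\dots\circ S_0$$

be the exact JKO normalising flow.

**Theorem 3.1.** *Let $\lambda$ be $a$-semi-log-convex and let $\mu_0$ be any cloud. Set $\Delta=\Delta(\mu_0|\lambda)$ and $m=\max(ad,m_2(\lambda),m_2(\mu_0))$. For all $N\ge1$,*

$$H(\rho_N|\lambda_N)\le a\Delta,\qquad\frac1n\sum_i|x_i^N-T_N(x_i^0)|^2\le2aN\tau\Delta.\tag{3.1}$$

*Moreover, for a universal constant $C$,*

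$$\begin{aligned}W_1(\mu_N,\lambda P_{N\tau})&\le W_1(\mu_0,\lambda)+C(a\Delta+\tau m),\\W_2^2(\mu_N,\lambda P_{N\tau})&\le3W_2^2(\mu_0,\lambda)+C(a\Delta+\tau m).\end{aligned}\tag{3.2}$$

We first need a lemma that concerns $\lambda$ only. Its first inequality is the known sub-Gaussian bound on the score.

**Lemma 3.2.** *For every probability measure $\sigma$,*

$$\int|\nabla V|^2\mathrm d\sigma\le4aH(\sigma|\lambda)+2ad.\tag{3.3}$$

*For all $N\ge1$, both $W_1(\lambda R^N,\lambda P_{N\tau})$ and $W_2^2(\lambda R^N,\lambda P_{N\tau})$ are at most $C\tau m$.*

*Proof.* The inequality $V(x-p)\le V(x)-p\cdot\nabla V(x)+\frac a2|p|^2$ gives $\int e^{p\cdot\nabla V}\mathrm d\lambda\le e^{a|p|^2/2}$. Averaging over $p\sim\mathcal N(0,I_d/(2a))$, we get $\int e^{|\nabla V|^2/(4a)}\mathrm d\lambda\le2^{d/2}$. The entropy inequality then yields (3.3). In particular,

$$\mathcal I:=\int|x-\nabla V|^2\mathrm d\lambda\le6m.$$

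Let $t=N\tau$, so that $\Gamma_N$ has mean $t$ and variance $t\tau$. For a 1-Lipschitz $f$, the function $w(s)=\lambda(P_sf)$ satisfies

$$w'(s)=-e^{-s}\int(x-\nabla V)\cdot P_s\nabla f\,\mathrm d\lambda.$$

The Fisher information of the family $s\mapsto\mathcal N(e^{-s}x,(1-e^{-2s})I_d)$ is at most $\frac{|x|^2}{2s}+\frac d{2s^2}$, and it bounds $|\partial_sP_s\nabla f(x)|^2$. Thus $|w''(s)|\le Cm/s$, and the functions $Cm\,s\ln s\pm w(s)$ are convex. By Jensen's inequality and $\ln r\le r-1$,

$$|\mathbb Ew(\Gamma_N)-w(t)|\le Cm\,\mathbb E[\Gamma_N\ln(\Gamma_N/t)]\le Cm\tau.$$

Finally, the curve $s\mapsto\lambda P_s$ has $W_2$-speed at most $e^{-s}\sqrt{\mathcal I}$ [1]. Since $|e^{-s}-e^{-t}|\le|\sqrt s-\sqrt t|\le|s-t|/\sqrt t$, the convexity of $W_2^2$ gives $W_2^2(\lambda R^N,\lambda P_t)\le\mathcal I\tau$. □

*Proof of theorem 3.1.* Proposition 2.1 provides constants $a_k\ge1$ and $K_k\ge1$, with $a_0=a$ and $K_k^2=a_k/a_{k+1}$. Take any $\rho_0\in\mathcal P_2(\mathbb R^d)$ with $H(\rho_0|\lambda)<\infty$, and couple $Y_0\sim\rho_0$ optimally with $X_0$. Define

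$$e_k:=a_k\Big(H(\rho_k|\lambda_k)+\frac{\|Y_k-X_k\|^2}{2\tau}\Big).$$

The infimum of $e_0$ over $\rho_0$ is $a\Delta$, so it suffices to prove the bounds with $e_0$ in place of $a\Delta$.

*Step 1: densities and trajectories.* Since $X_{k+1}=\mathbb E[Y_{k+1}|I]$,

$$\|Y_{k+1}-S_k(X_k)\|^2=\|Y_{k+1}-X_{k+1}\|^2+\|X_{k+1}-S_k(X_k)\|^2.$$

Proposition 2.2 with $Z=Y_k$ therefore gives

$$e_{k+1}+\frac{a_{k+1}}{2\tau}\|X_{k+1}-S_k(X_k)\|^2\le e_k.\tag{3.4}$$

This proves the entropy bound. The map $S_{N-1}\circ\dots\circ S_{k+1}$ is $\sqrt{a_{k+1}}$-Lipschitz, so

$$\|X_N-T_N(X_0)\|\le\sum_{k<N}\sqrt{a_{k+1}}\,\|X_{k+1}-S_k(X_k)\|\le\sqrt{2N\tau e_0}.$$

*Step 2: the length of one step.* Let $V_{k+1}$ be the potential of $\lambda_{k+1}$ and let $Z=S_k(Y_k)$. By (1.2), $(1+\tau)Z=Y_k+\tau\nabla V_{k+1}(Z)$ almost surely. Hence

$$\|Z-X_k\|\le\|Y_k-X_k\|+\tau\|\nabla V_{k+1}(Z)\|+\tau\|X_k\|.$$

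The law of $Z$ has entropy at most $H(\rho_k|\lambda_k)$ relative to $\lambda_{k+1}$. By (3.3), $\|\nabla V_{k+1}(Z)\|^2\le4e_0+2m$. By (1.6), $\|X_k\|^2\le m$. By step 1, both $\|Y_{k+1}-S_k(X_k)\|$ and $K_k\|Y_k-X_k\|$ are at most $\sqrt{2\tau e_0}$. The triangle inequality through $S_k(X_k)$ and $Z$ now yields

$$D^2:=\sup_kD_k^2\le C\tau(e_0+\tau m).\tag{3.5}$$

*Step 3: Wasserstein distances.* Apply lemma 1.1 to a 1-Lipschitz $f$. The term $(\rho_N-\mu_N)(f)$ is at most $D$ in absolute value. Using (1.4) and (1.7) for the others, we obtain

$$W_1(\mu_N,\mu_0R^N)\le\frac{D^2}\tau+D\le\frac{2D^2}\tau+\tau.$$

The same lemma shows that $\mu_N$ is smaller than $\mu_0R^N$ in the convex order. By Strassen's theorem [14], these measures admit a martingale coupling. Taking $f=|y|^2$, for which $D^2R^jf=2(1+2\tau)^{-j}I_d$, we get

$$W_2^2(\mu_N,\mu_0R^N)\le m_2(\mu_0R^N)-m_2(\mu_N)\le\frac{2D^2}\tau.$$

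We conclude with (3.5), the contractivity of $R$ and lemma 3.2. □

## 4 Lower bounds

Let us write $\mathrm{Err}:=\sup_{N\ge0}W_1(\mu_N,\lambda P_{N\tau})$.

**Theorem 4.1.** *For every $d\ge1$ there is $c_d>0$ such that, for all $n$, all $\tau\in(0,1]$ and every initial cloud,*

$$\liminf_{N\to\infty}W_1(\mu_N,\gamma)\ge c_d\min\Big(1,\frac{n^{-2/d}}\tau\Big).\tag{4.1}$$

*For every $\lambda\in\mathcal P_2(\mathbb R^d)$, the same lower bound holds for $\mathrm{Err}$, and also $\mathrm{Err}\ge\frac\tau{60}\left|\int x\,\mathrm d\lambda\right|$.*

We have to show that the cells are not too small. Counting volumes is not enough, since we have no upper bound on $\rho_k$ that is uniform in $\tau$. Instead, we adapt the transport proof of the isoperimetric inequality.

**Lemma 4.2.** *Let $z_k=\mathbb E|X_{k+1}+(X_{k+1}-X_k)/\tau|$. For every $r>0$,*

$$\mathbb P(|Y_{k+1}-X_{k+1}|\le r)\le r\big(2\sqrt d\,n^{1/d}z_k+\sqrt{2/\tau}\big).$$

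*Proof.* Write $\rho=\rho_{k+1}$ and $x_i=x_i^k$. By (1.2),

$$-\nabla\ln\rho(Y_{k+1})=X_{k+1}+\frac{X_{k+1}-X_k}\tau+\Big(1+\frac1\tau\Big)(Y_{k+1}-X_{k+1}),\tag{4.2}$$

so $\sum_i|\int_{L_i}\nabla\rho|=z_k$.

Let $Q_i$ be the closed cells of the optimal transport from the uniform measure on $[-\frac12,\frac12]^d$ to $\mu_k$. Each has volume $1/n$, hence contains points $p_i,p_i'$ with $|p_i-p_i'|\ge n^{-1/d}$. Let $\omega_i$ be the unit vector in the direction of $p_i-p_i'$.

On a facet $L_i\cap L_j$, the outer normal $\mathbf n$ of $L_i$ is a positive multiple of $x_j-x_i$. By monotonicity of optimal transport, $(p-q)\cdot\mathbf n\le0$ for $p\in Q_i$ and $q\in Q_j$. Grouping the two sides of each facet gives

$$\sum_i\int_{\partial L_i}\max(p_i\cdot\mathbf n,p_i'\cdot\mathbf n)\,\rho\le0.$$

Now use $2\max(s,t)=s+t+|s-t|$, the divergence theorem and $|p_i+p_i'|\le\sqrt d$. We get

$$\sum_i\int_{\partial L_i}|\omega_i\cdot\mathbf n|\,\rho\le\sqrt d\,n^{1/d}z_k.$$

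Let $t_i=\int_{\partial L_i}|\omega_i\cdot\mathbf n|\rho+\int_{L_i}|\omega_i\cdot\nabla\rho|$ be the total variation of $\partial_{\omega_i}(\rho\mathbf 1_{L_i})$. The measure $n\rho|_{L_i}$ is a Gaussian conditioned on a convex set. By the Brascamp-Lieb inequality [2], its variance in any direction is at most $(1+1/\tau)^{-1}$. Thus (4.2) yields

$$\sum_it_i\le\sqrt d\,n^{1/d}z_k+z_k+\sqrt{1+1/\tau}.$$

The marginal of $\rho\mathbf 1_{L_i}$ along $\omega_i$ has a density of total variation at most $t_i$, which is therefore bounded by $t_i/2$. A ball of radius $r$ thus has mass at most $rt_i$ in $L_i$, and we sum over $i$. □

*Proof of theorem 4.1.* Using $\rho_{k+1}$ as a competitor in (1.1), together with (1.4), gives

$$0\le\Delta(\mu_{k+1}|\gamma)\le\Delta(\mu_k|\gamma)-\frac{\|X_{k+1}-X_k\|^2}{2\tau}.$$

Hence $\|X_{k+1}-X_k\|\to0$. By (1.6), $\limsup m_2(\mu_k)\le d$. So there is $k_0\ge1$ such that $z_{k-1}\le2\sqrt d$ and $m_2(\mu_k)\le2d$ for $k\ge k_0$.

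Let $r=\min(n^{-1/d},\sqrt\tau)/(12d)$. Lemma 4.2 and Markov's inequality give

$$\mathbb P\big(|Y_k-X_k|>r,\ |X_k|\le3\sqrt d\big)\ge\tfrac14\qquad(k\ge k_0).$$

Take $f(y)=\sqrt{1+|y|^2}$. By compactness, $D^2P_sf(y)\ge\kappa_dI_d$ for $s\in[0,1]$ and $|y|\le3\sqrt d+1$, with $\kappa_d>0$. Since $B_{P_sf}(\cdot,x)$ is non-negative and increases along the rays issuing from $x$,

$$(\rho_k-\mu_k)(P_sf)=\mathbb EB_{P_sf}(Y_k,X_k)\ge\frac{\kappa_dr^2}8\qquad(s\le1,\ k\ge k_0).$$

The left-hand side is non-negative for every $s$, and so are the other terms of (1.8). Therefore

$$\mu_0(R^Nf)-\mu_N(f)\ge\frac{\kappa_dr^2}8\sum_{j=1}^{N-k_0}\mathbb P(\Gamma_j\le1)\xrightarrow[N\to\infty]{}\frac{\kappa_dr^2}{8\tau}.$$

As $f$ is 1-Lipschitz and $\mu_0(R^Nf)\to\gamma(f)$, this proves (4.1). The same bound holds for $\mathrm{Err}$ because $\lambda P_t\to\gamma$ in $W_1$.

Finally, let $N=\lceil1/\tau\rceil$. Since $\tau-\ln(1+\tau)\ge\tau^2/4$, we have $(1+\tau)^{-N}-e^{-N\tau}\ge\tau/30$. The mean of the cloud is multiplied by $(1+\tau)^{-N}$ between steps $0$ and $N$, and that of the solution by $e^{-N\tau}$. Hence $\frac\tau{30}|\int x\,\mathrm d\lambda|\le2\,\mathrm{Err}$. □

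We can now put the two bounds together.

**Corollary 4.3.** *Let $d\ge3$ and $\lambda=\nu*\mathcal N(0,s^2I_d)$, with $\nu$ compactly supported and $s>0$. Start from $n$ independent samples of $\lambda$. There are $c,C>0$, depending only on $\lambda$, such that for all $\tau\in(0,1]$,*

$$c\min\Big(1,\frac{n^{-2/d}}\tau\Big)\le\mathbf E\,\mathrm{Err}\le C\min\Big(1,\tau+\frac{n^{-2/d}}\tau\Big).$$

*If $\lambda$ is not centred, the right-hand side is the exact order of $\mathbf E\,\mathrm{Err}$. For $\tau=n^{-1/d}$, whether $\lambda$ is centred or not,*

$$cn^{-1/d}\le\mathbf E\,\mathrm{Err}\le Cn^{-1/d},\qquad\mathbf E\sup_NW_2(\mu_N,\lambda P_{N\tau})\le Cn^{-1/(2d)}.$$

*Proof.* For $d\ge3$, the empirical measure of $n$ Gaussian samples is at mean squared $W_2$ distance $O(n^{-2/d})$ from $\gamma$ [9]. The measure $\lambda$ is the image of $\gamma$ under a Lipschitz map [13]. Thus $\mathbf EW_2^2(\mu_0,\lambda)\le Cn^{-2/d}$.

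The upper bounds follow from (1.1), (3.2) and $2n^{-1/d}\le\tau+n^{-2/d}/\tau$, while (1.6) gives $\mathbf E\,\mathrm{Err}\le C$. The lower bounds are theorem 4.1. □

No method with $n$ particles can have a smaller order of error in $W_1$. Indeed, $n$ balls of radius $c_dn^{-1/d}$ cover at most half of the mass of $\gamma$.

## 5 Continuous limit

In this section, $d\ge1$ is fixed, $n\to\infty$ and $\tau=\tau_n\to0$.

### 5.1 The threshold

We say that $\lambda$ has *finite Fisher information* if it has a density $f\in W^{1,1}(\mathbb R^d)$ with $\int|\nabla f|^2/f<\infty$. This density may vanish, and its support need not be connected.

**Theorem 5.1.** *Let $\lambda\in\mathcal P_2(\mathbb R^d)$ have finite Fisher information, and start from $n$ independent samples of $\lambda$. Then $\mathbf E\,\mathrm{Err}\to0$ if and only if $n\tau_n^{d/2}\to\infty$.*

We will apply theorem 3.1 to $\lambda^s=\lambda*\mathcal N(0,2sI_d)$, for which $a=1/(2s)$ when $s\le1/2$. The following lemma compensates for this large constant.

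**Lemma 5.2.** *Under the assumptions of theorem 5.1, $H(\lambda|\lambda^s)=o(s)$ as $s\to0$.*

*Proof.* Let $f_r$ be the density of $\lambda^r$, which solves the heat equation. Set $g=\nabla f/f$ and $g_{r,\eta}=\nabla f_r/(f_r+\eta)$. For $r,\eta>0$, the function $\ln(f_r+\eta)$ is bounded with bounded derivatives, so

$$-\frac{\mathrm d}{\mathrm dr}\int\ln(f_r+\eta)\,\mathrm d\lambda=\int(g-g_{r,\eta})\cdot g_{r,\eta}\,\mathrm d\lambda.$$

The last integrand is at most $|g|^2/4$, which is integrable. The function $f\ln f$ is integrable by the logarithmic Sobolev inequality and the finite second moment.

Integrate over $[r_0,s]$, let $r_0\to0$, and then let $\eta\to0$. Fatou's lemma gives

$$H(\lambda|\lambda^s)\le\int_0^s\!\!\int(g-g_{r,0})\cdot g_{r,0}\,\mathrm d\lambda\,\mathrm dr.$$

As $r\to0$, $f_r\to f$ in $W^{1,1}$, so $g_{r,0}\to g$ in $\lambda$-measure. By Fatou's lemma again, the upper limit of the inner integral is non-positive. □

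The second lemma controls the sampling error.

**Lemma 5.3.** *Let $\hat\rho$ be the empirical measure of at least $n$ independent points, with $\mathbf E\hat\rho=\rho\in\mathcal P_2(\mathbb R^d)$, and let $\xi\in(0,1]$. There is a random measure $\sigma$ such that $W_2^2(\hat\rho,\sigma)\le d\xi^2$ and, whenever $H(\rho|\zeta)<\infty$,*

$$\mathbf EH(\sigma|\zeta)\le H(\rho|\zeta)+\chi_d(n\xi^d)(1+m_2(\rho)).$$

*Here $\chi_d$ depends only on $d$ and tends to zero at infinity.*

*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of side $\xi$, and let $\sigma=\sum_Q\hat\rho(Q)\rho(\cdot|Q)$. The transport bound holds because mass only moves inside each cube. Since $\mathbf E\sigma=\rho$,

$$\mathbf EH(\sigma|\zeta)=H(\rho|\zeta)+\mathbf EH(\sigma|\rho).$$

With $p_Q=\rho(Q)$, independence gives $\mathbf E\hat\rho(Q)^2\le p_Q^2+p_Q/n$. By Jensen's inequality,

$$\mathbf EH(\sigma|\rho)\le\sum_Qp_Q\ln\Big(1+\frac1{np_Q}\Big).$$

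Let $w_Q=\int_Qe^{-|y|}\mathrm dy$ and $\alpha=(n\xi^d)^{-1/2}$. Since $1+\frac1{np_Q}\le(1+\frac{\alpha w_Q}{p_Q})(1+\frac1{n\alpha w_Q})$, the sum is at most

$$C_d\alpha+\int\ln\big(1+\alpha e^{|y|+\sqrt d}\big)\,\mathrm d\rho.$$

The integrand divided by $1+|y|^2$ tends uniformly to zero as $\alpha\to0$. □

When $n\tau_n^{d/2}\to\infty$, we fix $\xi_n\le1$ such that

$$\xi_n^2/\tau_n\to0,\qquad n\xi_n^d\to\infty.\tag{5.1}$$

*Proof of theorem 5.1.* Necessity follows from theorem 4.1. Conversely, lemma 5.3 and (5.1) give $\limsup_n\mathbf E\Delta(\mu_0|\lambda^s)\le H(\lambda|\lambda^s)$. Moreover, $\mathbf EW_1(\mu_0,\lambda)\to0$ and $P_t$ contracts $W_1$. Applying (3.2) to $\lambda^s$, we obtain

$$\limsup_{n\to\infty}\mathbf E\,\mathrm{Err}\le2W_1(\lambda,\lambda^s)+\frac CsH(\lambda|\lambda^s).$$

By lemma 5.2, the right-hand side tends to zero with $s$. □

### 5.2 The flow map

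The scheme also recovers the continuous normalising flow itself.

**Theorem 5.4.** *Let $\lambda$ be $a$-semi-log-convex, start from $n$ independent samples of $\lambda$, and assume that $n\tau_n^{d/2}\to\infty$. For $t>0$ and $N=\lceil t/\tau_n\rceil$,*

$$\mathbf E\,\frac1n\sum_i|x_i^N-\Phi_t(x_i^0)|^2\to0,$$

*where $\Phi_t$ is the flow of (0.1), defined $\lambda$-almost everywhere.*

*Proof.* Lemma 5.3 gives $\mathbf E\Delta(\mu_0|\lambda)\to0$. By (3.1), it suffices to show that $T_N\to\Phi_t$ in $L^2(\lambda)$.

By (3.3), $\lambda$ has finite Fisher information, hence finite entropy. We use three facts from [1]:

* The exact JKO iterates converge to $\varrho_s$ in $W_2$, locally uniformly in time.
* Displacement convexity gives $W_2^2(\lambda_k,\lambda_{k+1})/\tau\le H(\lambda_k|\gamma)-H(\lambda_{k+1}|\gamma)$.
* The field $u_s$ of (0.1) is the unique velocity of least kinetic energy for $(\varrho_s)$, and this energy over $[0,t]$ is $H(\lambda|\gamma)-H(\varrho_t|\gamma)$.

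Let $Z_0\sim\lambda$ and interpolate linearly the points $T_k(Z_0)$ at the times $k\tau$. These paths have bounded mean kinetic energy, so their laws are tight. By lower semicontinuity, any limit $(Z_s)$ has marginals $\varrho_s$ and satisfies

$$\mathbb E\int_0^t|\dot Z_s|^2\mathrm ds\le H(\lambda|\gamma)-H(\varrho_t|\gamma).$$

The field $\mathbb E[\dot Z_s|Z_s=x]$ is a velocity for $(\varrho_s)$. Minimality and the equality case in Jensen's inequality force $\dot Z_s=u_s(Z_s)$.

Mixtures of log-convex functions are log-convex, so the formula $\varrho_s/\gamma=P_s(\lambda/\gamma)$ gives $Du_s\le(a-1)I_d$. The differential equation therefore has at most one solution from each initial point, and $Z_t=\Phi_t(Z_0)$.

Thus $(Z_0,T_N(Z_0))$ converges in law to $(Z_0,\Phi_t(Z_0))$, which implies that $T_N\to\Phi_t$ in $\lambda$-measure. The second moments converge too, so the convergence holds in $L^2(\lambda)$. □

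### 5.3 Sampled barycentres

Theorem 5.1 cannot hold for all data. By reflection symmetry, a cloud contained in a hyperplane through the origin never leaves it. In [4, 6], however, the barycentres are estimated by Monte Carlo, and sampling noise can remove this obstruction. Let us fix $M\ge1$ and replace the second part of (1.3) by

$$x_i^{k+1}=\frac1M\sum_{j=1}^My_{ij},\qquad y_{ij}\sim n\rho_{k+1}|_{L_i}\ \text{independently given the past}.\tag{5.2}$$

The new points are almost surely distinct.

**Theorem 5.5.** *Let $\lambda\in\mathcal P_2(\mathbb R^d)$ be arbitrary, and take any deterministic initial clouds with $W_2(\mu_0,\lambda)\to0$. If $M$ is fixed and $n\tau_n^{d/2}\to\infty$, the scheme (5.2) satisfies*

$$\sup_{N\ge0}\mathbf EW_1(\mu_N,\lambda P_{N\tau})\to0.$$

*Proof.* The moment inequalities in (1.6) hold in expectation, so $\mathbf Em_2(\mu_k)$ and $\mathbf Em_2(\rho_k)$ are bounded uniformly in $k$ and $n$. Let $G_k=\Delta(\mu_k|\gamma)$. The competitor $\mu_k*\mathcal N(0,\tau I_d)$ shows that $0\le\mathbf EG_k\le C\ln(2/\tau)$.

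*Step 1: sampling dissipates energy.* Let $\hat\rho$ be the empirical measure of the $nM$ points $y_{ij}$. Given the past, its mean is $\rho_{k+1}$. Sending each $y_{ij}$ to $x_i^{k+1}$ and using the formula for the sample variance, we get

$$\mathbf EW_2^2(\mu_{k+1},\hat\rho)\le(1-1/M)\,\mathbf ED_k^2.$$

Use the measure $\sigma$ of lemma 5.3 as a competitor for $G_{k+1}$. Since $(p+q)^2\le(1+\frac1{2M})p^2+3Mq^2$ and $G_k=H(\rho_{k+1}|\gamma)+D_k^2/(2\tau)$,

$$\mathbf EG_{k+1}\le\mathbf EG_k-\frac{\mathbf ED_k^2}{4M\tau}+\frac{3Md\xi_n^2}{2\tau}+C\chi_d(n\xi_n^d).$$

By (5.1), the sum of $\mathbf ED_k^2$ over any $\lceil1/\tau\rceil$ consecutive steps tends to zero, uniformly in the first step. As $(1+\tau)^{\lceil1/\tau\rceil}\ge2$,

$$\eta_n:=\sup_N\sum_{k<N}(1+\tau)^{k-N}\mathbf ED_k^2\to0.$$

*Step 2: smooth test functions.* Let $f$ be smooth, with gradient and Hessian bounded by one. Those of $f_k=R^{N-k}f$ are bounded by $(1+\tau)^{k-N}$. Identity (1.8) still holds, since it only uses $\rho_{k+1}=J(\mu_k)$.

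Let $\beta_i^k$ be the exact barycentres. Taylor's formula gives

$$(\rho_k-\mu_k)(f_k)=-\frac1n\sum_i\nabla f_k(\beta_i^k)\cdot(x_i^k-\beta_i^k)+r_k,\qquad\mathbf E|r_k|\le(1+\tau)^{k-N}\mathbf ED_{k-1}^2.$$

The first term on the right is a martingale increment, whose variance satisfies the same bound as $\mathbf E|r_k|$. Hence

$$\sup_N\mathbf E|\mu_0(R^Nf)-\mu_N(f)|\le C(\eta_n+\sqrt{\eta_n}).$$

*Step 3: conclusion.* Fix $\varepsilon>0$. By the Arzelà-Ascoli theorem, finitely many smooth compactly supported functions approximate every 1-Lipschitz function vanishing at $0$ to within $\varepsilon(1+|y|^2)$. Step 2 and the moment bounds thus give $\sup_N\mathbf EW_1(\mu_N,\mu_0R^N)\to0$.

Finally, lemma 3.2 applied to $\lambda^s$ yields

$$\sup_NW_1(\mu_0R^N,\lambda P_{N\tau})\le W_1(\mu_0,\lambda)+2W_1(\lambda,\lambda^s)+C_s\tau.$$

We let $n\to\infty$, and then $s\to0$. □

### 5.4 Limitations

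The equilibrium is Gaussian throughout, and each convex sub-problem is solved exactly. The rate is shown to be sharp in $W_1$ only. Data with infinite Fisher information, such as the uniform law on a square used in the experiments of [6], are covered by theorem 5.5 but not by theorem 5.1. For the sampled scheme, which draws exactly from each cell, we prove that the threshold is sufficient but not that it is necessary.

## 6 Conclusion

On semi-log-convex data, the barycentric JKO scheme computes the continuous normalising flow, and no separation of the points has to be assumed. The reason is inequality (3.4): a weighted sum of the relative entropy and the variance inside the cells never increases.

This variance cannot vanish either, so decreasing the time step eventually makes the scheme worse. When $\tau$ is of order $n^{-2/d}$ or smaller, no initial cloud becomes Gaussian. For samples of Gaussian-smoothed compactly supported data in dimension at least three, the choice $\tau=n^{-1/d}$ follows the whole flow in $W_1$ as accurately, up to a constant, as $n$ points allow.
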